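# Electing the Loser – Manipulative Elicitation for Alternatives with the Worst Possible Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey [Dey18] observed that whoever decides which parts of the preferences are elicited can steer the minimax regret winner of an election. We ask how bad the unique winner can be made. We show that it can be an alternative which every voter ranks last. Under a scoring rule with at least three alternatives, this is possible for some profile if and only if the score vector falls below the Borda vector at some position, both being scaled to the same range. Under Copeland$^\alpha$, it is possible if and only if $\alpha<1/2$. This refutes the claim in [Dey18] that an alternative with the worst possible score cannot be elected, on which the polynomial time algorithm of that paper rests. We therefore determine the complexity of the problem afresh. We give correct polynomial time algorithms for the $k$-approval, Borda, maximin, and simplified Bucklin voting rules. In contrast, the problem is NP-complete for a scoring rule which uses only the scores 0, 1, and 2. Our main result is that it is $\Sigma_2^p$-complete for Copeland$^\alpha$ for every rational $\alpha\in[0,1]$. Neither hardness result places any constraint on the elicitation.

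## 1 Introduction

When alternatives are numerous, voters are usually asked about only some of them, and a winner has to be chosen from partial orders. Konczak and Lang [KL05] proposed looking at the alternatives which win in some completion, or in all completions, of these orders. Xia and Conitzer [XC11] determined the complexity of both questions for many voting rules. Lu and Boutilier [LB11] proposed a rule which always returns a winner. The regret of an alternative is the amount by which its score falls short of the highest score. Their rule selects the alternatives whose largest regret over all completions is smallest.

Most work on elicitation assumes that the elicitor wants to find the true winner; see, for example, Conitzer and Sandholm [CS02] and Shah and Yu [SY26]. Dey [Dey18] considered an elicitor who knows the true profile and wants a given alternative $c$ to be the unique minimax regret winner. He called this attack *manipulative elicitation*, and proved that it succeeds whenever the true score of $c$ is better than the worst possible score. He also stated that it fails otherwise, and concluded that the problem is polynomial time solvable for all scoring rules, maximin, Copeland$^\alpha$, and simplified Bucklin [Dey18, Claim 3.1, Theorem 3.1, Corollary 3.1]. To obtain hardness, he added lower limits on how often each pair of alternatives must be compared.

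### 1.1 Motivation

Dey's attack reveals only good news about $c$. Can an elicitor who has no good news succeed by revealing bad news about everybody else?

Consider a plurality election with the two preferences $a\succ b\succ c$ and $b\succ a\succ c$. Suppose that both voters are asked to compare $a$ with $b$, and nothing more. Neither $a$ nor $b$ can now score more than 1, so the maximum regret of $c$ is 1. But $c$ might be first in both preferences, so the maximum regret of each of $a$ and $b$ is 2. The unique winner is the alternative which everybody ranks last.

Thus Claim 3.1 of [Dey18] is false. Its proof, in Claim 3.3, moves $c$ down in a completion and needs the winner of that completion to keep its score. That winner may be $c$ itself.

The case left unresolved has a structure of its own. A comparison which hurts one rival of $c$ helps another, and transitivity reveals comparisons which were never asked for. The elicitor has to hurt every rival by more than it helps any of them.

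### 1.2 Our Contribution

We first identify the scoring rules and the Copeland rules under which an alternative ranked last by everybody can be elected [Theorems 3.1 and 3.2]. Among scoring rules, Borda is the exact boundary. This recalls the classical fact that, with complete preferences, Borda is the only scoring rule which never elects a Condorcet loser [FG76]; see [DN26] for recent work on that theme. Here the safe rules form a whole cone, which also contains the veto rule.

We then determine the complexity of manipulative elicitation for the rules in Table 1. The hardness results show that the general algorithm of [Dey18] cannot be repaired unless P = NP.

| Voting rule | When can $c$ be made the unique winner? | Result |
|---|---|---|
| Borda, and every scoring rule above Borda | Iff $c$ is not last in every preference | Corollary 3.1 |
| $k$-approval, maximin, simplified Bucklin | Iff the true regret of $c$ is less than the largest possible regret | Theorem 3.3 |
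| $(2,\dots,2,1,\dots,1,0)$ with $\lfloor m/2\rfloor-1$ twos | NP-complete, even if $c$ is last in every preference | Theorem 4.1 |
| Copeland$^\alpha$, $\alpha\in[0,1]$ rational | $\Sigma_2^p$-complete, even if $c$ is a Condorcet loser | Theorem 4.2 |

*Table 1: Summary of results; $m$ is the number of alternatives.*

## 2 Preliminaries and Problem Formulation

We write $[k]=\{1,\dots,k\}$. Let $\mathcal A$ be a set of $m\ge3$ alternatives. A *preference* is a linear order on $\mathcal A$, and a *profile* is a tuple $\succ=(\succ_i)_{i\in[n]}$ of preferences. An alternative $a$ *defeats* $b$ if it is above $b$ in more than half of the preferences. A *Condorcet loser* is defeated by every other alternative. Each of the following rules gives every alternative $a$ a score $s(a,\succ)$ and elects the alternatives with the highest score.

- **Scoring rules.** Position $j$ in a preference earns $\alpha_j$ points, where $\alpha_1\ge\dots\ge\alpha_m=0$ and $\alpha_1>0$. Borda has $\alpha_j=m-j$. The $k$-approval vector has $k$ ones followed by zeros; plurality is $k=1$ and veto is $k=m-1$.
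- **Maximin.** The score of $a$ is the minimum, over $b\ne a$, of the number of preferences with $a$ above $b$.
- **Copeland$^\alpha$**, for $\alpha\in[0,1]$. An alternative earns 1 for each alternative it defeats and $\alpha$ for each alternative it ties with.
- **Simplified Bucklin.** The score of $a$ is $m-j$, where $j$ is the least number such that more than half of the preferences have $a$ in their top $j$ positions.

All these rules are *monotone*: if the set of alternatives below $a$ grows or stays the same in every preference, then the score of $a$ does not decrease. The worst possible score is 0, and it is obtained by being last everywhere. The best possible score, which we denote by $\Delta$, is obtained by being first everywhere.

### 2.1 Minimax Regret and Manipulative Elicitation

A *partial profile* $\mathcal P=(P_i)_{i\in[n]}$ is a tuple of strict partial orders. We say that a pair $(a,b)\in P_i$ is *revealed* in preference $i$, and we write
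$$\mathrm{Up}_i(b)=\{a:(a,b)\in P_i\},\qquad \mathrm{Dn}_i(a)=\{b:(a,b)\in P_i\}.$$
Let $\mathcal C(\mathcal P)$ be the set of completions of $\mathcal P$ to profiles. The *maximum regret* of $a$ is
$$MR(a,\mathcal P)=\max_{R\in\mathcal C(\mathcal P)}\ \max_{b\in\mathcal A}\ \big(s(b,R)-s(a,R)\big).$$
We call $\mathcal P$ an *elicitation* of $\succ$ if $\succ\,\in\mathcal C(\mathcal P)$. It *elects* $c$ if $MR(c,\mathcal P)<MR(a,\mathcal P)$ for every $a\neq c$.

**Definition 2.1** (Manipulative Elicitation [Dey18]). Given $\mathcal A$, a profile $\succ$, and $c\in\mathcal A$, decide whether some elicitation of $\succ$ elects $c$.

We call the alternatives other than $c$ *rivals*. A pair $(a,b)$ is *true* in preference $i$ if $a\succ_i b$.

**Proposition 2.1** ([Dey18]). *If $s(c,\succ)>0$, then the instance is a Yes instance.*

*Proof.* Reveal exactly the true pairs of the form $(c,a)$. By monotonicity, $c$ has a positive score in every completion, so its maximum regret is less than $\Delta$. Every rival has regret $\Delta$ in a completion which puts $c$ first and that rival last everywhere. ∎

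### 2.2 Normal Elicitations

We call an elicitation *normal* if every $P_i$ contains all true pairs of the form $(c,a)$ and no pair of the form $(a,c)$.

**Lemma 2.1.** *If some elicitation elects $c$, then a normal one does.*

*Proof.* Let $\mathcal P$ elect $c$. Let $\mathcal P'$ be the normal elicitation which reveals the same pairs of rivals as $\mathcal P$. Its relations are transitive because it contains all true pairs $(c,a)$.

Moving $c$ to the top of every preference turns a completion of $\mathcal P$ into a completion of $\mathcal P'$. This raises the highest score to $\Delta$ and raises the score of no rival. Hence $MR(a,\mathcal P')\ge MR(a,\mathcal P)$ for every rival $a$.

Next take a completion of $\mathcal P'$. In each preference $i$, move $c$ down as far as possible while keeping it above the set $\mathrm{Dn}_i(c)$ of $\mathcal P$. Every member of the set $\mathrm{Up}_i(c)$ of $\mathcal P$ is revealed above every member of $\mathrm{Dn}_i(c)$, so it ends up above $c$. The result is a completion of $\mathcal P$ in which $c$ scores no more, and every rival no less, than before. Hence $MR(c,\mathcal P')\le MR(c,\mathcal P)$. ∎

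We often describe a completion of $P_i$ as a list of blocks, each ordered as in $\succ_i$. Such a list is a completion if every union of initial blocks contains $\mathrm{Up}_i(x)$ for each of its members $x$. In particular, if $b\succ_i c$, then
$$\mathrm{Up}_i(b)\succ b\succ\text{the rest}\succ c\succ \mathrm{Dn}_i(c)\tag{1}$$
is a completion. Extreme completions of this kind are standard [XC11, LB11].

For rivals $a$ and $b$, we define
$$L(a)=\min_{R\in\mathcal C(\mathcal P)}s(a,R),\qquad \Gamma(b)=\min_{R\in\mathcal C(\mathcal P)}\big(s(c,R)+\Delta-s(b,R)\big).$$
Informally, $L(a)$ is the help given to $a$, and $\Gamma(b)$ is the harm done to $b$ as a competitor of $c$.

**Lemma 2.2.** *Let $s(c,\succ)=0$, and let $\mathcal P$ be a normal elicitation.*

1. *$\mathcal P$ elects $c$ if and only if $\min_b\Gamma(b)>\max_aL(a)$, where $a$ and $b$ range over the rivals.*
2. *$L(a)$ is attained by placing exactly $\mathrm{Dn}_i(a)$ below $a$ in each preference $i$.*
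3. *If $b\succ_ic$ for every $i$, then $\Gamma(b)=\Delta-s(b,R)$, where $R$ places exactly $\mathrm{Up}_i(b)$ above $b$ in each preference $i$.*

*Proof.* We may move $c$ to the top of any completion, so $MR(a,\mathcal P)=\Delta-L(a)$ for every rival $a$. The true profile shows that $\Gamma(b)\le\Delta$, so $MR(c,\mathcal P)=\Delta-\min_b\Gamma(b)$. This proves part 1. Part 2 follows from monotonicity. For part 3, the completions (1) maximize the score of $b$. They also leave the true set of alternatives below $c$, so $c$ scores 0. ∎

## 3 Characterizations and Polynomial Time Algorithms

We call $c$ a *unanimous loser* if it is last in every preference. A normal elicitation then reveals no pair involving $c$. For a scoring rule, Lemma 2.2 gives
$$\Gamma(b)=\sum_{i=1}^n\big(\alpha_1-\alpha_{1+|\mathrm{Up}_i(b)|}\big),\qquad L(a)=\sum_{i=1}^n\alpha_{m-|\mathrm{Dn}_i(a)|}.\tag{2}$$
We say that a score vector is *above Borda* if $\alpha_j/\alpha_1\ge(m-j)/(m-1)$ for every $j\in[m]$.

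**Theorem 3.1.** *Fix a score vector of length $m\ge3$.*

1. *If it is above Borda, then no elicitation of any profile elects a unanimous loser.*
2. *Otherwise, a unanimous loser can be elected in some profile of $m-1$ preferences. Moreover, if $n$ voters rank $c$ last and order the rivals independently and uniformly at random, then $c$ can be elected with probability tending to 1 as $n\to\infty$.*

*Proof.* Scale the vector so that $\alpha_1=m-1$.

Suppose that $\alpha_j\ge m-j$ for every $j$. For any normal elicitation, (2) gives
$$\sum_b\Gamma(b)\le\sum_i\sum_b|\mathrm{Up}_i(b)|=\sum_i\sum_a|\mathrm{Dn}_i(a)|\le\sum_aL(a).$$
The equality holds because both sides count the revealed pairs. So $\min_b\Gamma(b)\le\max_aL(a)$, and part 1 follows from Lemmas 2.1 and 2.2.

Otherwise, $\alpha_{p+1}<m-1-p$ for some $p\in[m-2]$. In every preference, reveal that each of the top $p$ rivals is above each of the other $m-1-p$ rivals. A rival among the top $p$ receives $\alpha_{p+1}$ towards $L$ and nothing towards $\Gamma$. Any other rival receives $m-1-\alpha_{p+1}$ towards $\Gamma$ and nothing towards $L$.

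Take the $m-1$ cyclic shifts of an order of the rivals, each followed by $c$. For all rivals $a$ and $b$,
$$\Gamma(b)-L(a)=(m-1-p)(m-1-\alpha_{p+1})-p\,\alpha_{p+1}=(m-1)(m-1-p-\alpha_{p+1})>0.$$
So $c$ is elected. In the random profile, each of the finitely many quantities $(\Gamma(b)-L(a))/n$ converges in probability to $m-1-p-\alpha_{p+1}>0$, by the law of large numbers. ∎

A vector above Borda has $\alpha_{m-1}>0$, so only a unanimous loser scores 0. With Proposition 2.1, we obtain the following.

**Corollary 3.1.** *For a score vector above Borda, an instance is a Yes instance if and only if $c$ is not a unanimous loser. The test "accept if and only if $s(c,\succ)>0$" of [Dey18] is correct on all profiles for exactly these score vectors.*

The Copeland rules have a similar boundary.

**Theorem 3.2.** *Let $m\ge3$. Under Copeland$^\alpha$, a unanimous loser can be elected in some profile if and only if $\alpha<1/2$.*

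*Proof.* Consider a normal elicitation. Let $\mu$ ordered pairs be revealed in more than half of the preferences, and let $\nu$ ordered pairs be revealed in exactly half. By Lemma 2.2,
$$\sum_aL(a)=\mu+\alpha\nu,\qquad\sum_b\Gamma(b)=\mu+(1-\alpha)\nu.$$
So $c$ is not elected if $\alpha\ge1/2$.

If $\alpha<1/2$, take two opposite orders of the rivals, each followed by $c$, and reveal all true pairs of rivals. Then $\Gamma(b)=(1-\alpha)(m-2)>\alpha(m-2)=L(a)$ for all rivals $a$ and $b$. ∎

For the next three rules, only one obvious obstacle can stop the attack.

**Theorem 3.3.** *For $k$-approval ($1\le k<m$), maximin, and simplified Bucklin, an instance is a No instance if and only if $s(c,\succ)=0$ and some rival has score $\Delta$ in $\succ$. Hence Manipulative Elicitation is polynomial time solvable for these rules.*

*Proof.* If the condition holds, then $c$ has the largest possible regret in the true profile, and no elicitation elects it.

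By Proposition 2.1, it remains to treat the case where $s(c,\succ)=0$ and every rival scores less than $\Delta$. For each rule, we specify the revealed pairs of rivals in a normal elicitation. We check that no rival scores $\Delta$ in any completion, so that $\Gamma>0$ on all rivals, and that $L=0$ on all rivals. Lemma 2.2 then applies.

- *$k$-approval.* In each preference, reveal that each of the top $k$ alternatives, all of which are rivals, is above each remaining rival. Every rival has at least $k$ alternatives revealed above it somewhere, so it cannot score $\Delta=n$. No rival ever has more than $m-k-1$ alternatives revealed below it, so $L=0$.
- *Maximin.* Reveal all true pairs of rivals. No rival is first everywhere, so every rival has an alternative revealed above it somewhere and cannot score $\Delta=n$. Putting $c$ first everywhere shows that $L=0$.
- *Simplified Bucklin.* In each preference headed by a rival, reveal that this rival is above all other rivals. A rival can be first in a completion only where it is truly first, which is in at most half of the preferences. So it cannot score $\Delta$. It can be placed last in all the other preferences, so $L=0$. ∎

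## 4 Hardness Results for Manipulative Elicitation

### 4.1 Scoring Rules

Consider the scoring rule which gives 2 points to each of the first $\lfloor m/2\rfloor-1$ positions, 0 points to the last position, and 1 point to every other position. Its vector is the sum of an approval vector and the veto vector, each of which is easy by Theorem 3.3. We reduce from the following NP-complete problem [GJ79].

**Definition 4.1** (X3C). Given a set $\mathcal U$ whose size $q$ is a positive multiple of 3, and a family $\mathcal S$ of 3-element subsets of $\mathcal U$, decide whether some subfamily covers every element exactly once.

**Theorem 4.1.** *Manipulative Elicitation is NP-complete for the above scoring rule, even if $c$ is a unanimous loser.*

*Proof.* Under a scoring rule, maximum regret can be computed in polynomial time [LB11], so the problem is in NP.

Given $(\mathcal U,\mathcal S)$, let $k=q+1$. The set of rivals is
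$$\mathcal U\cup W\cup\{f_1,f_2,f_3,z\},\qquad |W|=k-2.$$
There are $2k+1$ rivals, so $m=2k+2$, and the first $k$ positions earn 2 points. We define the following sets of $k+1$ rivals, which we call *tails*.

- For each $S\in\mathcal S$, the tail $S\cup W$.
- $k-q/3$ copies of the tail $\{f_1,f_2,f_3\}\cup W$.
- $k+1$ tails which contain $z$. Each element of $\mathcal U$ lies in $k$ of them, each element of $W$ in one, and each $f_j$ in $q/3+1$.

The last group exists. The prescribed multiplicities of the rivals other than $z$ sum to $k(k+1)$, and each is at most $k+1$. So we can list these rivals with multiplicity, equal entries being consecutive, and deal the list cyclically to the $k+1$ tails.

For each tail, the profile has one preference. It lists the $k$ rivals outside the tail, then the tail, and then $c$.

Call a subfamily of tails *balanced* if it covers every rival exactly $k+1$ times; it then has $2k+1$ members. A balanced subfamily includes all tails which contain $z$, so its remaining tails cover each element of $\mathcal U$ exactly once. Conversely, an exact cover together with the whole second and third groups is balanced. It therefore suffices to show that $c$ can be elected if and only if a balanced subfamily exists.

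In one direction, take a balanced subfamily. In each of its preferences, reveal that every one of the top $k$ rivals is above every member of the tail. Reveal nothing else. By (2), every rival has $\Gamma=k+1$ and $L=k$. So $c$ is elected.

In the other direction, let a normal elicitation elect $c$. By (2), $\Gamma(b)$ is the number of preferences $i$ with $|\mathrm{Up}_i(b)|\ge k$. In each of these, $b$ lies in the tail. Call a preference *active* if it contributes to some $\Gamma(b)$, and let $T$ be the number of active preferences.

An active preference contributes at most $k+1$ to $\sum_b\Gamma(b)$. It contributes at least $k$ to $\sum_aL(a)$, since at least $k$ rivals have something revealed below them. By Lemma 2.2 and integrality,
$$2k+1\le\sum_b\Gamma(b)-\sum_aL(a)\le T.$$
Also $\max_aL(a)<\Gamma(z)\le k+1$, so $kT\le\sum_aL(a)\le k(2k+1)$. Hence $T=2k+1$, and $L(a)=k$ for every rival $a$. It follows that $\Gamma(b)\ge k+1$ for every rival $b$. The $2k+1$ active tails thus cover every rival at least $k+1$ times, and by counting they are balanced. ∎

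### 4.2 Copeland$^\alpha$ Voting Rule

Our reduction has an odd number $n=2r+1$ of preferences, so $\alpha$ plays no role in it, and $c$ is a Condorcet loser.

Given a normal elicitation, call a pair of rivals *certified* if it is revealed in at least $r+1$ preferences. Let $\mathrm{out}(a)$ count the certified pairs which start at $a$, and let $\mathrm{in}(b)$ count those which end at $b$. Lemma 2.2 gives the following.

- $L(a)=\mathrm{out}(a)$.
- $\Gamma(b)$ is the minimum, over completions, of the number of alternatives which $c$ defeats plus the number of alternatives which defeat $b$.
- $\Gamma(b)\ge\mathrm{in}(b)$, with equality if $b$ is above $c$ in every true preference.

In-degrees and out-degrees have the same sum, so certified pairs alone cannot elect $c$. The elicitor can, however, force one of two defeats without forcing either.

**Lemma 4.1.** *Let $n$ be odd, and let $b$ and $x$ be distinct rivals. Suppose that every $P_i$ contains one of $(c,b)$, $(c,x)$, and $(x,b)$. Then, in every completion, $c$ defeats $x$ or $x$ defeats $b$.*

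*Proof.* A linear order with $c$ above $b$ has $c$ above $x$ or $x$ above $b$. So one of these two relations holds in every completed preference. As $n$ is odd, one of them holds in a majority. ∎

We reduce from the following problem. Negating the formula gives the standard $\Sigma_2^p$-complete problem of deciding an $\exists\forall$ formula in disjunctive normal form [Sto76, Wra76].

**Definition 4.2** (Non-extendable Assignment). Given a CNF formula $\varphi$ and a subset $E$ of its variables, decide whether some assignment to $E$ has no extension which satisfies $\varphi$.

**Theorem 4.2.** *For every rational $\alpha\in[0,1]$, Manipulative Elicitation is $\Sigma_2^p$-complete for Copeland$^\alpha$. This holds even if the number of preferences is odd and $c$ is a Condorcet loser.*

*Proof.* For membership, guess an elicitation and, for each rival $a$, a completion $R_a$. Then check universally that the regret of $c$ in every completion is less than the regret of each rival $a$ in $R_a$.

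For hardness, let $\varphi$ have $k\ge1$ variables. Let $X$ be the set of all its variables and clauses, and put
$$q=|X|,\qquad t=2q+2,\qquad \ell=3q+2,\qquad r=3\ell+1,\qquad n=2r+1=3(2\ell+1).$$
Note that $r\ge2t+2$. For each of the $2k$ literals, form the subset of $X$ which consists of its variable and the clauses containing that literal. Call these subsets $S_1,\dots,S_{2k}$, and put $S_i=\emptyset$ for $2k<i\le t$.

The alternatives are $c$, $w$, $g$, and the members of the following disjoint sets.

- $N=X\cup U_1\cup U_2$, where $|U_1|=|U_2|=q+1$. Thus $|N|=\ell$.
- $D=\{d_1,\dots,d_{2\ell+1}\}$, split into intervals $D_1,D_2,D_3$ of sizes $\ell,\ell,1$.
- $Y$, $H$, and $H'$, where $|Y|=2$ and $|H|=|H'|=\ell+1$.
- A padding set $Z$. It is the disjoint union of one set $Z_T$ for each *target* $T$. The targets are $D_1,D_2,D_3$ and the single alternatives of $N\cup\{w\}$. We fix the sizes below.

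The idea is to make the election impose limits on the elicitor. The set $D$ forces the largest out-degree to be exactly $\ell$. The alternative $g$ must spend all of this on $N$, so the pair $(g,w)$ cannot be certified. This forces certain comparisons with $w$ to stay hidden, and the remaining freedom encodes an assignment to $E$. The completions encode its extensions. The set $Y$ is a barrier which can be crossed in only $k$ preferences, a familiar device in reductions from set cover, including those of [Dey18].

**The profile.** We start from the preferences in Table 2.

| Group | Number | Preference |
|---|---|---|
| $\mathcal G_1$ | one, called $v_i$, for each $i\in[t]$ | $H\succ Z\succ U_1\succ U_2\succ X\setminus S_i\succ g\succ S_i\succ Y\succ D\succ c\succ w\succ H'$ |
| $\mathcal G_2$ | one for each $i\in[t]$ | $H\succ Z\succ D\succ w\succ U_1\succ U_2\succ S_i\succ g\succ X\setminus S_i\succ Y\succ c\succ H'$ |
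| $\mathcal G_3$ | $1$ | $H\succ Z\succ D\succ w\succ X\setminus E\succ g\succ E\succ U_1\succ U_2\succ Y\succ c\succ H'$ |
| $\mathcal G_4$ | $r-2t-1$ | $H\succ Z\succ D\succ w\succ N\succ g\succ Y\succ c\succ H'$ |
| $\mathcal G_5$ | $r-2t+2$ | $D\succ g\succ N\succ w\succ Z\succ H'\succ c\succ Y\succ H$ |
| $\mathcal G_6$ | $t-1$ | $D\succ X\succ g\succ U_1\succ w\succ U_2\succ Z\succ H'\succ c\succ Y\succ H$ |
| $\mathcal G_7$ | $t-1$ | $D\succ g\succ U_2\succ w\succ(U_1\cup X)\succ Z\succ H'\succ c\succ Y\succ H$ |
| $\mathcal G_8$ | $1$ | $D\succ w\succ N\succ H'\succ H\succ c\succ Y\succ g\succ Z$ |

*Table 2: The profile in the proof of Theorem 4.2, before the adjustments.*

We call $\mathcal G_1,\dots,\mathcal G_4$ the *first half* and $\mathcal G_5,\mathcal G_6,\mathcal G_7$ the *second half*. Each half has $r$ preferences. We make four adjustments; orders which remain unspecified are arbitrary.

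1. In $v_i$, for $i\le2k$, the variable in $S_i$ comes first within $S_i$.
2. In $k+1$ preferences of $\mathcal G_6$, the set $Y$ is moved immediately above $c$.
3. Each target $T$ gets its own preference in the second half, in which we arrange for $T$ to lie immediately above $Z$. For a member of $U_1\cup X$, we use $\mathcal G_7$, which has $2q+1$ preferences. For a member of $U_2$, we use $\mathcal G_6$. For $w$ and for each $D_j$, we use $\mathcal G_5$; in the case of $D_j$, we first move $D$ to just below $w$. In the preference of $T$, we then move $Z_T$ immediately above $T$.
4. The set $D$ is always ordered by a cyclic shift of $d_1\succ\dots\succ d_{2\ell+1}$, and each shift is used in exactly three preferences. The preference of the target $D_j$ uses the shift which ends with $D_j$.

The defeats within $N$ do not depend on the sizes of the padding sets. Let $\lambda(b)\le\ell-1$ be the number of members of $N$ which defeat $b\in N$. We set
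$$|Z_b|=\ell-\lambda(b)\quad(b\in N),\qquad |Z_w|=q-1,\qquad |Z_{D_j}|=1\quad(j\in[3]).$$
Then $|Z|\ge\ell+1$. The construction takes polynomial time.

**The true defeats.** The alternative $c$ is above each member of $H\cup H'$ in $r$ preferences, above each member of $Y$ in $r-k$, above $w$ in $t$, and above each member of $Z\cup\{g\}$ in one. It is never above a member of $D\cup N$. So $c$ is a Condorcet loser, and $\Gamma(b)=\mathrm{in}(b)$ for $b\in D\cup N$ under every normal elicitation. Table 3 lists the other pairs which we need.

| Pair | It is true exactly in | Number |
|---|---|---|
| $(g,u)$, $u\in U_1\cup U_2$ | $\mathcal G_3$ and the second half | $r+1$ |
| $(g,x)$, $x\in X\setminus E$ | $\mathcal G_5$, $\mathcal G_7$, and for each $i\in[t]$: $v_i$ if $x\in S_i$, and otherwise the $i$-th preference of $\mathcal G_2$ | $r+1$ |
| $(g,x)$, $x\in E$ | as in the previous row, and also $\mathcal G_3$ | $r+2$ |
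| $(b,w)$, $b\in U_1\cup X$ | $\mathcal G_1,\mathcal G_5,\mathcal G_6$ | $r+1$ |
| $(u,w)$, $u\in U_2$ | $\mathcal G_1,\mathcal G_5,\mathcal G_7$ | $r+1$ |
| $(g,w)$ | $\mathcal G_1$ and the second half | $r+t$ |

*Table 3: Where the important pairs are true.*

Let $K=D\cup N\cup\{w\}$. Members of $H\cup H'\cup Y\cup\{c\}$ can be above members of $K$ only in the first half, so they defeat none of them. A member of $Z_T$ is above all of $K$ in the first half. Elsewhere it is below all of $K$, except that it is above $T$ in one preference. So, within $K$, it defeats exactly $T$.

The set $D$ is above $N\cup\{g,w\}$ in all but at most $t+3\le r$ preferences. Within $D$, each alternative defeats exactly the next $\ell$ in cyclic order. We conclude the following.

- **(F1)** Each member of $D$ is defeated by exactly $\ell+1$ alternatives: $\ell$ members of $D$ and one member of $Z$.
- **(F2)** Each $b\in N$ is defeated by exactly $\ell+1$ alternatives outside $D$: the alternative $g$, the set $Z_b$, and $\lambda(b)$ members of $N$.
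- **(F3)** The alternative $w$ is defeated by exactly the members of $D\cup N\cup\{g\}\cup Z_w$.

**From an assignment to an elicitation.** In one direction, let $\sigma$ be an assignment to $E$ with no satisfying extension. For each $e\in E$, we say that $e$ is *blocked* in the preference $v_i$ belonging to the literal of $e$ which $\sigma$ makes false. Let $S_i^*$ be $S_i$ without its blocked variable, if it has one.

No family of at most $k$ of the sets $S_i^*$ covers $X$. Indeed, to cover the $k$ variables, such a family would have to choose one literal of each variable, in agreement with $\sigma$. Covering the clauses would then give a satisfying extension of $\sigma$.

In each preference, we reveal the transitive closure of those of the following pairs which are true in it.

- (a) All pairs which start at $c$.
- (b) In the first half, the pairs from $H$ to $\{g\}\cup Y\cup Z$. In the second half, the pairs from $Z$ to $H'$. In $\mathcal G_8$, the pairs from $H'$ to $H$.
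- (c) The pairs from $D\cup Z$ to $D$.
- (d) The pairs from $N\cup\{g\}\cup Z$ to $N$, except for $(g,e)$ in the preference where $e$ is blocked.
- (e) The pairs from $N\cup Z$ to $w$, except for the pairs from $S_i^*$ to $w$ in $v_i$.
- (f) In $v_i$, the pairs from $\{g\}\cup S_i^*$ to $Y$.

This is a normal elicitation. By Lemma 2.2, the next two claims show that it elects $c$.

**Claim 4.1.** *Every rival $a$ has $\mathrm{out}(a)\le\ell$.*

*Proof.* A rival outside $K$ has other rivals revealed above it only in the first half, only in the second half, or only in $\mathcal G_8$. So every certified pair ends in $K$. It is also a true defeat.

Members of $H\cup H'\cup Y$ therefore have out-degree 0. A member of $Z_T$ has out-degree at most $|T|\le\ell$. A member of $N$ has out-degree at most $(|N|-1)+1=\ell$. The listed pairs which start in $D$ also end in $D$, so members of $D$ have out-degree at most $\ell$.

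For $g$, it suffices to show that $(g,w)$ is not certified. In $v_i$, no listed pair leaves the set $\{g\}\cup S_i^*\cup Y$. Here we use that a blocked variable lies above $S_i^*$, by adjustment 1. So $(g,w)$ is not revealed in $\mathcal G_1$, and by Table 3 it is revealed in at most $r$ preferences. ∎

**Claim 4.2.** *Every rival $b$ has $\Gamma(b)\ge\ell+1$.*

*Proof.* For $b\in D\cup N$, the $\ell+1$ defeats in (F1) or (F2) are all certified. The only omissions concern the pairs $(g,e)$ with $e\in E$. Each of these is true in $r+2$ preferences and is omitted in one.

For $b\notin K$, we apply Lemma 4.1 to every $x$ in the set given in Table 4. That set has at least $\ell+1$ members, and each of them contributes at least 1 in every completion.

| $b$ lies in | $x$ lies in | First half | Second half | $\mathcal G_8$ |
|---|---|---|---|---|
| $\{g\}\cup Y\cup Z$ | $H$ | $(x,b)$ | $(c,x)$ | $(c,b)$ |
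| $H$ | $H'$ | $(c,x)$ | $(c,b)$ | $(x,b)$ |
| $H'$ | $Z$ | $(c,b)$ | $(x,b)$ | $(c,x)$ |

*Table 4: The revealed pairs used in Lemma 4.1.*

It remains to consider $b=w$. Fix a completion. The $3q+1=\ell-1$ members of $U_1\cup U_2\cup Z_w$ defeat $w$, as these pairs are certified. If $c$ defeats both members of $Y$, we are done.

Otherwise, choose $y\in Y$ which $c$ does not defeat. Let $I$ be the set of $i\in[t]$ such that $c$ is above $y$ in the completion of $v_i$. The pair $(c,y)$ is revealed in $r-k$ preferences outside $\mathcal G_1$, so $|I|\le k$. For $i\notin I$, the completion of $v_i$ has $y\succ c\succ w$. By (f), it then has all of $\{g\}\cup S_i^*$ above $w$.

The pair $(g,w)$ is revealed throughout the second half, by transitivity through $U_1$ or $U_2$. Since $t>k$, there is some $i\notin I$, and so $g$ defeats $w$.

Finally, some $x\in X$ lies in no $S_i^*$ with $i\in I$. This $x$ is above $w$ in the completion of every $v_i$: by (e) if $x\notin S_i^*$, and because $i\notin I$ otherwise. By (e), it is also above $w$ in $\mathcal G_5$ and $\mathcal G_6$. So $x$ defeats $w$, and $w$ suffers at least $\ell+1$ defeats. ∎

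**From an elicitation to an assignment.** In the other direction, suppose that $c$ can be elected. By Lemma 2.1, a normal elicitation elects it. Let $h$ be the largest out-degree under this elicitation. By Lemma 2.2, $\Gamma(b)\ge h+1$ for every rival $b$.

**Claim 4.3.** *We have $h=\ell$, and no certified pair leaves $D$. All pairs from $g$ to $N$ are certified, and $(g,w)$ is not.*

*Proof.* Since $\mathrm{in}=\Gamma$ on $D$, at least $|D|(h+1)$ certified pairs end in $D$. At most $|D|h$ of them start in $D$, and by (F1) at most $|D|$ start elsewhere. Both bounds must be tight.

So the member of $Z_{D_1}$ has certified pairs to all of $D_1$, which gives $h\ge\ell$. Also, every member of $D$ has $h$ certified pairs into $D$, and hence no others. It defeats only $\ell$ members of $D$, so $h=\ell$.

Each $b\in N$ now has $\mathrm{in}(b)\ge\ell+1$, with no contribution from $D$. By (F2), the pair $(g,b)$ is certified. These $\ell$ pairs exhaust the out-degree of $g$. ∎

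We use the following completions twice. For each $i\in[t]$, choose an initial segment $\Pi_i$ of the true preference $v_i$ which contains $H$ and does not contain $c$. Writing $\mathrm{Up}_i(w)$ for the set revealed above $w$ in $v_i$, complete this preference as
$$\Pi_i\succ c\succ\big(\mathrm{Up}_i(w)\setminus(\Pi_i\cup\{c\})\big)\succ w\succ\text{the rest}.$$
This is a completion because nothing is revealed above $c$. Outside $\mathcal G_1$, the alternative $w$ is truly above $c$, and we use (1) with $b=w$. The resulting profile has two properties.

- **(P1)** Whatever is above $w$ in a completed preference is truly above $w$ in that preference. A rival which lies in no $\Pi_i$ defeats $w$ only if its pair with $w$ is certified.
- **(P2)** The alternative $c$ defeats nothing outside $Y$. If $Y\subseteq\Pi_i$ for all but at most $k$ indices $i$, then $c$ defeats nothing.

Property (P1) is immediate from the construction. For (P2), note that $c$ has its true set of alternatives below it in each preference outside $\mathcal G_1$. So it is above members of $H$ only in the second half, and above members of $H'$ only in the first half. It is above any other rival outside $Y$ at most $t+1\le r$ times. Outside $\mathcal G_1$, it is above each member of $Y$ exactly $r-k$ times.

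**Claim 4.4.** *The pair $(g,w)$ is not revealed in any $v_i$.*

*Proof.* Take $\Pi_i=H$ for all $i$. By (P1) and (P2),
$$\ell+1\le\Gamma(w)\le2+\mathrm{in}(w),$$
so $\mathrm{in}(w)\ge3q+1$. By (F3) and Claim 4.3, the certified pairs which end at $w$ start in $N\cup Z_w$. This set has $4q+1$ members, so at most $q$ of them have no certified pair to $w$. As $|U_1|=|U_2|=q+1$, there are certified pairs $(u_1,w)$ and $(u_2,w)$ with $u_1\in U_1$ and $u_2\in U_2$.

By Table 3, the certified pairs $(g,u_j)$ and $(u_j,w)$ are revealed wherever they are true. Transitivity through $u_1$ reveals $(g,w)$ in $\mathcal G_5$ and $\mathcal G_6$, and transitivity through $u_2$ reveals it in $\mathcal G_7$. These are $r$ preferences. Since $(g,w)$ is not certified, it is revealed nowhere else. ∎

For $e\in E$, the certified pair $(g,e)$ is hidden in at most one of the $r+2$ preferences where it is true. So it is revealed in at least one of the two preferences $v_i$ with $e\in S_i$. Choose such a preference, and let $\sigma$ make its literal true. This defines an assignment $\sigma$ to $E$. For $x\in X\setminus E$, the certified pair $(g,x)$ is revealed wherever it is true.

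Suppose that $\sigma$ has a satisfying extension, and let $I\subseteq[2k]$ index its $k$ true literals. For every $x\in X$, there is then an $i\in I$ such that $x\in S_i$ and $(g,x)$ is revealed in $v_i$. By Claim 4.4 and transitivity, $(x,w)$ is not revealed in this $v_i$.

Let $\Pi_i$ end with $g$ for $i\in I$, and with the last member of $Y$ for $i\notin I$. In the resulting completion, $c$ defeats nothing, by (P2). Every $x\in X$ is below $w$ in at least one preference of $\mathcal G_1$, so by (P1) and Table 3 it does not defeat $w$. No member of $D$ defeats $w$, by (P1) and Claim 4.3. By (P1) and (F3), we obtain
$$\Gamma(w)\le|U_1|+|U_2|+|Z_w|+1=\ell.$$
This contradicts $\Gamma(w)\ge h+1=\ell+1$. Hence $\sigma$ has no satisfying extension, which proves the theorem. ∎

The problem with candidate pair limits in [Dey18] contains ours as the case where all limits are zero. So it is also $\Sigma_2^p$-hard for Copeland$^\alpha$. Its membership in NP, asserted in [Dey18, Theorem 4.5], would imply NP = coNP.

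## 5 Conclusion and Future Work

Manipulative elicitation is both more powerful and computationally harder than had been thought. Under every scoring rule which is not above Borda, it can elect an alternative which all voters rank last, without asking a single question about that alternative. Deciding whether an alternative with the worst possible score can be elected is easy for $k$-approval, Borda, maximin, and simplified Bucklin. It is NP-complete for a scoring rule with three score values, and $\Sigma_2^p$-complete for Copeland$^\alpha$ with rational $\alpha$.

We have not classified the complexity for all scoring rules which are not above Borda. Theorems 3.3 and 4.1 show that both easy and hard rules occur among them. Both of our reductions also use many voters, and the complexity for these two hard cases with a fixed number of voters remains open.
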